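# Bicriteria Traffic Assignment with Optimal Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bicriteria traffic assignment problem, each traveler minimizes a congestion-dependent travel time plus a personal multiple of a toll. Aguirre, Kleywegt, and Monteiro gave a finite algorithm for weight distributions with bounded support. It solves its subproblems exactly, and its number of steps is bounded only by the number of paths that it turns out to generate. We give a deterministic algorithm with an a priori bound, for distributions with no restriction on support or moments. It routes every traveler optimally up to a factor $1+\varepsilon$ on the toll and an additive error $\eta$. On $n$ nodes its running time is $\min\{\varepsilon^{-1/2},n^{O(\log n)}\}$ times a polynomial in the input size and the required number of digits. For piecewise linear data it yields an exact equilibrium in quasi-polynomial time. We also show, without complexity assumptions, that no method that lists its paths can improve the exponent $1/2$ or the order $\log n$.

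## 1. The Bicriteria Traffic Assignment Problem

A continuum of users travels through a congested network. Users agree on the time and the toll of each path, but not on how much a toll matters. The bicriteria traffic assignment problem (BiTAP) asks for flows at which nobody gains by changing path. We study how much computation this takes.

Let $(\mathcal N,\mathcal A)$ be a directed network with $n$ nodes and $m$ arcs. Each origin-destination (OD) pair $\pi\in\Pi$ has demand $D^\pi>0$ and a nonempty set $\mathcal R^\pi$ of simple paths. Put $D:=\sum_\pi D^\pi$. Arc $a$ has a toll $s_a\ge0$ and a continuous nondecreasing travel time $t_a:[0,D]\to\mathbb R_+$. For $\tau\in\mathbb R^{\mathcal A}$ and a path $r$, write $\tau(r):=\sum_{a\in r}\tau_a$. Path $r$ has toll $S_r:=s(r)$ and, at arc flows $x$, time $T_r(x):=\sum_{a\in r}t_a(x_a)$. A user with weight $w\ge0$ incurs the cost $T_r(x)+wS_r$. The weights of pair $\pi$ have an arbitrary distribution function $G^\pi$ on $[0,\infty)$.

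A finite computation on general data must accept some error. A small error in a convex objective does not give an equally small error for the users.

**Example 1.** One unit of demand uses two parallel toll-free arcs with $t_a(y)=y$. At the flows $\frac12\pm\sqrt\varepsilon$, the objective $\sum_a\int_0^{x_a}t_a$ exceeds its minimum by $\varepsilon$. Yet more than half of the users could save $2\sqrt\varepsilon$. ∎

Our main result, Theorem 1, therefore bounds the error of every user. Theorem 2 deduces an exact algorithm. Theorem 3 gives a matching lower bound, which holds even if only the objective value has to be accurate.

## 2. Related Literature

Dafermos (1972) studied finitely many user classes. A general distribution can be approximated by such a model, by truncating the weights and rounding them to powers of $1+\varepsilon$. This produces on the order of $1/\varepsilon$ classes.

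Leurent (1993), Dial (1996), Marcotte and Zhu (1997), and Xie et al. (2026) gave formulations and algorithms for continuously distributed weights. The usual subproblem is the parametric shortest path problem of finding a shortest path for every $w$. Its value function has $n^{O(\log n)}$ pieces (Gusfield 1980). Carstensen (1983) showed that $n^{\Omega(\log n)}$ pieces can occur. Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019) achieved this with coefficients of $O(\log^3n)$ bits. Section 5 uses their idea of chaining shifted copies of a layered network. To obtain the exponent $1/2$ we need nearly the largest possible cost margins, and these require a new choice of costs.

Rote (1992) analyzed the sandwich algorithm, which approximates a convex function to error $\varepsilon$ with $O(\varepsilon^{-1/2})$ evaluations. Diakonikolas and Yannakakis (2008) and Bazgan et al. (2022) gave related approximations for bi-objective and parametric problems without congestion. Lemma 1 is a variant of these methods.

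Nemirovski et al. (2010) developed accuracy certificates for cutting-plane methods, and Lemma 2 is a simple certificate of their kind. Kerger et al. (2024) modified the answers of an inexact oracle so that they are exact for a nearby convex function, at a loss proportional to the number of queries. Their theorem controls the objective value. Lemma 3 follows the same philosophy, but its nearby problem is an equilibrium problem with the same users and slightly higher path tolls. This avoids the loss in Example 1.

Aguirre et al. (2026) is the closest work. For distributions with bounded support, their Theorem 1 converts each minimizer of the convex function $\Upsilon$ in (2) below into an equilibrium. Their Algorithm BTA alternates between exact minimization over path sets $\hat{\mathcal R}^\pi$ and exact parametric shortest path computations. Their Theorem 2 states that it finds a minimizer in $O(\sum_\pi|\hat{\mathcal R}^\pi|)$ steps, where $\hat{\mathcal R}^\pi$ are the final sets. The only a priori bound that this statement gives is the total number of paths, which can be exponential. We know of no earlier algorithm for the BiTAP with the bounds of Theorems 1 and 2 below.

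## 3. Approximate Formulation of the Bicriteria Traffic Assignment Problem

### 3.1. Notation

An *assignment* $\sigma$ specifies, measurably in $w$, the probability $\sigma^\pi(r\mid w)$ that a user of pair $\pi$ with weight $w$ takes path $r$. Its path fractions and arc flows are
$$q^\pi_r=\int\sigma^\pi(r\mid w)\,dG^\pi(w),\qquad x_a(q)=\sum_\pi D^\pi\sum_{r\in\mathcal R^\pi:\,a\in r}q^\pi_r .$$
A *rule* $\rho$ consists of maps $\rho^\pi:[0,\infty)\to\mathcal R^\pi$, each constant on finitely many intervals $[0,w_1],(w_1,w_2],\dots,(w_k,\infty)$ with rational thresholds. Our algorithm outputs a mixture of rules, so an atom of $G^\pi$ may be split among paths.

Let $P$ bound the number of linear pieces of $w\mapsto\min_{r\in\mathcal R^\pi}\{\tau(r)+wS_r\}$ on $[0,\infty)$, for all $\pi$ and all $\tau\ge0$. By Gusfield's argument one may take
$$P=m(2n)^{\lceil\log_2n\rceil}.$$
Indeed, splitting a walk at its middle node shows that doubling the permitted number of arcs multiplies the number of pieces by at most $2n$. For integer tolls one may also take $P=1+n\max_as_a$, since different pieces have different slopes.

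### 3.2. Formulation

#### 3.2.1. Equilibrium Conditions

An assignment with arc flows $x$ is an *$(\varepsilon,\eta)$-equilibrium* if, for every $\pi$, for $G^\pi$-almost every $w$, and for every $r$ with $\sigma^\pi(r\mid w)>0$,
$$T_r(x)+wS_r\ \le\ T_{r'}(x)+(1+\varepsilon)wS_{r'}+\eta\qquad\forall\,r'\in\mathcal R^\pi. \tag{1}$$
An exact equilibrium is the case $\varepsilon=\eta=0$. If all paths have free-flow time at least $T_0>0$ and $\eta\le\varepsilon T_0$, then (1) puts each user within a factor $1+\varepsilon$ of that user's least cost.

#### 3.2.2. Optimization Problem

Index $\mathcal R^\pi$ so that $S_1\ge\dots\ge S_R$, and put $S_{R+1}:=0$ and $p^\pi_i:=q^\pi_1+\dots+q^\pi_i$. The *sorted assignment* of $q$ gives path $i$ to the users between the quantile levels $p^\pi_{i-1}$ and $p^\pi_i$. Let $B(x):=\sum_a\int_0^{x_a}t_a(y)\,dy$. After summation by parts, the objective of Aguirre et al. is
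$$\Upsilon(q):=B(x(q))+\phi(q),\qquad \phi(q):=\sum_\pi D^\pi\sum_i(S_i-S_{i+1})\int_0^{p^\pi_i}(G^\pi)^{-1}(u)\,du. \tag{2}$$
It is finite if all $G^\pi$ have finite means. In that case $\Upsilon^*$ denotes its minimum. Theorem 1 does not use $\Upsilon$.

#### 3.2.3. Model of Computation

Tolls and demands are rational, and an integer $U\ge\max\{1,D,\max_at_a(D)\}$ is given. Let $L$ be the encoding length of these data and the network. The functions $t_a$ and $G^\pi$ are available through oracles that evaluate them at a rational point to a requested number of binary digits. Time counts bit operations and oracle calls.

The tolerances satisfy $0\le\varepsilon\le1$ and $0<\eta\le1$. We are also given $\delta\in(0,1]$ such that, for all $a$,
$$|y-y'|\le\delta\quad\Longrightarrow\quad|t_a(y)-t_a(y')|\le\frac{\eta}{16n}. \tag{3}$$
Such a $\delta$ exists by continuity. If the travel times have Lipschitz constant $M_0\ge1$, then $\delta=\eta/(16nM_0)$ works. We round nonzero $\varepsilon,\eta,\delta$ down to powers of two, and put
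$$\Lambda:=L+\log(1/\eta)+\log(1/\delta).$$
Extend $t_a$ to $\mathbb R$ by the value $t_a(0)$ on the left and $t_a(D)$ on the right. Then (3) still holds, and $B$ is convex with gradient $t(y):=(t_a(y_a))_a$.

## 4. The Algorithm and Equilibria

All proofs are in the Electronic Companion.

### 4.1. Preliminary Results

Fix $\pi$ and $\tau\ge0$. A set of paths is a *$\theta$-cover* if for every $w\ge0$ it contains a path $r$ with
$$\tau(r)+(1-\theta)wS_r\ \le\ \min_{r'\in\mathcal R^\pi}\{\tau(r')+wS_{r'}\}. \tag{4}$$
We use the convention $0^{-1/2}=\infty$.

**Lemma 1.** *Let $\tau\ge0$ and $\theta\in[0,1]$ be rational, and let $b$ be the encoding length of $(\tau,s,\theta)$. A $\theta$-cover can be found with $O(b^2\min\{\theta^{-1/2},P\})$ ordinary shortest path computations on numbers of $O(b)$ bits.*

The search for equilibrium times and flows takes place in the box
$$Z:=[0,U]^{\mathcal A}\times[-1,U+1]^{\mathcal A}.$$

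**Lemma 2.** *For rational $\zeta\in(0,\frac12]$ there are an integer $J=O(m^2\log(mU/\zeta))$, known in advance, and a deterministic procedure with the following property. The procedure successively queries at most $J$ points $z^j\in Z$, whose coordinates have $O(J)$ bits. Each query may be answered by any rational vector $g^j$ with $\|g^j\|_\infty\le3U$. The procedure returns a probability vector $\lambda$ with at most $2m+2$ positive entries such that*
$$\sum_j\lambda_j\langle g^j,z-z^j\rangle\le\zeta\qquad\forall\,z\in Z. \tag{5}$$
*Its time is polynomial in $J$ and the encoding lengths of $\zeta$ and the answers.*

### 4.2. Optimality Conditions

The algorithm keeps a pool of paths. When a path enters the pool, it receives a permanent *perceived toll* $\tilde S_r$, and later entrants are marked up more. The markup per round pays for the error of one cover. Set
$$\zeta:=\frac{\eta\delta}{16n},\qquad\theta:=\frac{\varepsilon}{2J+2},\qquad\kappa_j:=1+2\theta(j-1),$$
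with $J$ from Lemma 2. Thus $\kappa_1=1$ and $\kappa_{J+2}=1+\varepsilon$.

**Algorithm 1 (Round$(j,\tau)$).** For each $\pi\in\Pi$:

1. Compute a $\theta$-cover for $\tau$.
2. Add to the pool each path $r$ of the cover that is not yet there, and set $\tilde S_r:=\kappa_jS_r$ for these new paths.
3. Compute the lower envelope on $[0,\infty)$ of the lines $w\mapsto\tau(r)+w\tilde S_r$ over the pooled paths of $\pi$. Let $\rho^\pi$ select one minimizing path on each piece.

Return the rule $\rho$.

**Algorithm 2 (Assignment with Marked-Up Tolls).** Start with an empty pool.

1. Run the procedure of Lemma 2. At its $j$th query $z^j=(\tau^j,y^j)$, let $\rho_j:=\mathrm{Round}(j,\tau^j)$, and let $x^j$ denote the arc flows of $\rho_j$. Answer with a vector $g^j$ that is within $\zeta/(6mU)$, in every coordinate, of
$$\big(x^j-y^j,\ \tau^j-t(y^j)\big).$$
2. With the returned $\lambda$, set $\bar\tau:=\sum_j\lambda_j\tau^j$ and $\bar\rho:=\mathrm{Round}(J+1,\bar\tau)$.
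3. For each $j$ with $\lambda_j>0$ and each $\pi$, consider the excess
$$e_j^\pi(w):=\bar\tau(r)+w\tilde S_r-\bar\tau(\bar r)-w\tilde S_{\bar r},\qquad r=\rho_j^\pi(w),\quad\bar r=\bar\rho^\pi(w).$$
It is affine between consecutive thresholds of the two rules. Split these intervals where it crosses $\eta/2$. Let $\hat\rho_j^\pi$ equal $\rho_j^\pi$ on the intervals where $e_j^\pi\le\eta/2$ throughout, and $\bar\rho^\pi$ on the others.
4. Output the mixture that uses rule $\hat\rho_j$ with probability $\lambda_j$.

For the analysis, put $\tilde S_r:=\kappa_{J+2}S_r$ for each path that never enters the pool. Then every path satisfies
$$S_r\le\tilde S_r\le(1+\varepsilon)S_r. \tag{6}$$
Perceived tolls are not additive over arcs, and they are fully determined only when the run ends. Nevertheless, every round has responded to them exactly.

**Lemma 3.** *Let $\rho$ be returned by a call $\mathrm{Round}(j,\tau)$ of Algorithm 2. For all $\pi$ and $w\ge0$, the path $\rho^\pi(w)$ minimizes $\tau(r)+w\tilde S_r$ over the complete path set $\mathcal R^\pi$.*

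The certificate (5) therefore gives errors that do not depend on $\varepsilon$.

**Lemma 4.** *Let $\bar x:=\sum_j\lambda_jx^j$. Then $e_j^\pi\ge0$, and*
$$E:=\sum_j\lambda_j\sum_\pi D^\pi\int e_j^\pi\,dG^\pi\le2\zeta,\qquad|\bar\tau_a-t_a(\bar x_a)|\le\frac{3\eta}{16n}\quad\forall\,a\in\mathcal A.$$

### 4.3. From Optimality to Equilibrium

**Theorem 1.** *For arbitrary distributions $G^\pi$ on $[0,\infty)$, an $(\varepsilon,\eta)$-equilibrium can be computed deterministically in time*
$$\min\{\varepsilon^{-1/2},P\}\cdot\operatorname{poly}(\Lambda).$$
*The case $\varepsilon=0$ is included. The computation has $O\big(m^2\log\frac{mnU}{\eta\delta}\big)$ rounds of path generation. Its output is a mixture of at most $2m+2$ rules, and satisfies (1) for every $w\ge0$.*

The same output is nearly optimal for (2).

**Lemma 5.** *If all $G^\pi$ have finite means, then the path fractions $q$ of any $(\varepsilon,\eta)$-equilibrium satisfy $\Upsilon(q)\le(1+\varepsilon)\Upsilon^*+\eta D$.*

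### 4.4. Solving the Optimization Problem Exactly

Call an instance *piecewise linear* if each $t_a$ is piecewise linear and each $G^\pi$ is a finite mixture of atoms and uniform distributions on bounded intervals. All these data are rational, given explicitly, and counted in $L$.

**Theorem 2.** *Given a piecewise linear instance and the bound $P$, an exact rational minimizer of $\Upsilon$ over the complete path set can be computed in time $\operatorname{poly}(L,P)$. Its sorted assignment is an exact equilibrium. In particular, the time is $n^{O(\log n)}\operatorname{poly}(L)$ in general, and polynomial if the tolls are polynomially bounded integers.*

## 5. Lower Bound

Fix integers $K\ge1$ and $N\ge2$, and put $h_k:=(4N)^{-k}$ and $M:=2^{K+3}$. We build a network whose shortest path spells out $K$ digits of $w$.

A *$k$-word* is a vector $\xi\in\{0,\dots,N-1\}^{2^k-1}$, and $|\xi|$ is the sum of its entries. The *level* $\ell(p)$ of an index $p$ is the largest $\ell$ such that $2^{\ell-1}$ divides $p$. For $k\ge1$, a $k$-word splits as $\xi=(\xi',b,\xi'')$. Here $b$ has level $k$, and $\xi',\xi''$ are $(k-1)$-words whose entries keep their levels. Given a starting position $z$, put $z_p:=z+\xi_1+\dots+\xi_p$. Define
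$$\|\xi-\hat\xi\|:=\sum_ph_{\ell(p)}^2|\xi_p-\hat\xi_p|,\qquad Y(\xi,z):=\sum_{i=1}^kh_i\,\xi_{2^{i-1}}\,z_{2^{i-1}-1}.$$
Let $A_0:=0$ and, with $z':=z+|\xi'|+b$,
$$\begin{aligned}A_k(\xi,z,w):={}&MA_{k-1}(\xi',z,w)+MA_{k-1}(\xi'',z',w)\\&+h_k\big[Y(\xi'',z')-Y(\xi',z)-(z'-z)w\big]+\tfrac12h_k^2b^2.\end{aligned} \tag{7}$$

For digits $d\in\{0,\dots,N-1\}^K$, put $\hat w_k:=\sum_{i\le k}h_id_i$ and $I_d:=[\hat w_K,\hat w_K+h_K/4]$. Let $\omega_0$ be the empty word, and let $\omega_k:=(\omega_{k-1},d_k,\omega_{k-1})$.

**Lemma 6.** *Let $w\in I_d$, $0\le k\le K$, and $0\le z\le(2^K-2^k)N$. Then $A_k(\omega_k,z,w)$ does not depend on $z$, and every $k$-word $\xi$ satisfies*
$$A_k(\xi,z,w)\ge A_k(\omega_k,z,w)+\tfrac14\|\xi-\omega_k\|.$$

**Theorem 3.** *For every $\gamma\in(0,\frac12)$ there is a sequence of instances with $n\to\infty$, and of tolerances $\varepsilon=n^{-\Theta(\log n)}$, such that the following hold.*

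1. *Each instance has an acyclic network, one OD pair with unit demand, constant travel times, and weights uniform on $[0,1]$. Times and tolls have $O(\log^2n)$ bits, and $L=\operatorname{poly}(n)$.*
2. *Every $q$ with $\Upsilon(q)\le(1+\varepsilon)\Upsilon^*+\varepsilon$, and hence every $(\varepsilon,\varepsilon)$-equilibrium, has positive flow on at least $\varepsilon^{-1/2+\gamma}$ paths.*

On these instances, with $\eta=\varepsilon$ and $\delta=1$, we have $\Lambda=\operatorname{poly}(n)=\varepsilon^{-o(1)}$. Hence no algorithm that lists its paths runs in time $\varepsilon^{-c}\operatorname{poly}(\Lambda)$ with $c<1/2$, or in time $n^{o(\log n)}\operatorname{poly}(\Lambda)$.

The instances also separate Algorithm 2 from Algorithm BTA. The initial parametric shortest path computation of BTA already lists $n^{\Omega(\log n)}$ paths, whatever accuracy is wanted. Algorithm 2 takes polynomial time whenever $1/\varepsilon$ is polynomially bounded.

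## 6. Conclusion

Marking up tolls in order of discovery makes approximate path generation exact for a nearby problem. This gives a guarantee for every user and every weight distribution, with the best possible exponent of $\varepsilon$ among methods that list their paths. The polynomial factor is large, because it comes from the ellipsoid method, and we make no claim about practical speed. Lemma 3 uses only an upper bound on the number of rounds, so the markup can also be combined with other methods of choosing the arc times.

## References

Aguirre JM, Kleywegt AJ, Monteiro RDC (2026) Bicriteria traffic assignment. arXiv:2611.32682.

Bazgan C, Herzel A, Ruzika S, Thielen C, Vanderpooten D (2022) An approximation algorithm for a general class of parametric optimization problems. *J. Combin. Optim.* 43.

Carstensen PJ (1983) The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan.

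Dafermos SC (1972) The traffic assignment problem for multiclass-user transportation networks. *Transportation Sci.* 6(1).

Diakonikolas I, Yannakakis M (2008) Succinct approximate convex Pareto curves. *Proc. SODA*.

Dial RB (1996) Bicriterion traffic assignment: Basic theory and elementary algorithms. *Transportation Sci.* 30(2).

Gajjar K, Radhakrishnan J (2019) Parametric shortest paths in planar graphs. *Proc. FOCS*. arXiv:1811.05115.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Gusfield D (1980) Sensitivity analysis for combinatorial optimization. PhD thesis, University of California, Berkeley.

Kerger P, Molinaro M, Jiang H, Basu A (2024) A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. *Proc. ICML*. arXiv:2406.00576.

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20(5).

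Leurent F (1993) Cost versus time equilibrium over a network. *Eur. J. Oper. Res.* 71(2).

Marcotte P, Zhu DL (1997) Equilibria with infinitely many differentiated classes of customers. *Complementarity and Variational Problems: State of the Art*. SIAM.

Mulmuley K, Shah P (2001) A lower bound for the shortest path problem. *J. Comput. System Sci.* 63(2).

Nemirovski A, Onn S, Rothblum UG (2010) Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35(1).

Rote G (1992) The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.

Xie J, Wang Q, Li J, Nie Y (2026) An efficient algorithm for continuous bi-criteria traffic assignment. *Oper. Res.*, doi:10.1287/opre.2024.0761.

# Electronic Companion

## EC.1. Proofs for Results in Section 4.1

**Proof of Lemma 1.** Multiply $\tau$ and $s$ by a common denominator, which does not affect (4). Let $H\ge2$ be a power of two that bounds all path times and tolls, with $\log H=O(b)$.

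Let $f(w)$ be the right side of (4). Let $r(w)$ be a minimizer with least toll, found by Dijkstra's algorithm with lexicographic comparisons. Its toll $S(w)$ is the right derivative of the concave function $f$, and so is nonincreasing. Each positive breakpoint of $f$ is a ratio of two integers in $[1,H]$. Thus breakpoints are at most $H$, and distinct ones differ by at least $H^{-2}$.

Starting from $[0,H]$, bisect an interval $[w_1,w_2]$ whenever
$$w_2-w_1>H^{-2}\quad\text{and}\quad(w_2-w_1)\big(S(w_1)-S(w_2)\big)>\theta w_1S(w_2). \tag{8}$$
Return the paths $r(w)$ at all endpoints.

*Correctness.* The path $r(H)$ is shortest for all $w\ge H$. Now let $w$ lie in a final interval $[w_1,w_2]$. If the first inequality in (8) fails, then $(w_1,w_2]$ contains at most one breakpoint, so $r(w_1)$ or $r(w_2)$ is shortest at $w$. If the second fails, put $r:=r(w_2)$. Since $r$ costs no more than $r(w)$ at $w_2$,
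$$\tau(r)+wS_r-f(w)\le(w_2-w)\big(S(w)-S(w_2)\big)\le(w_2-w_1)\big(S(w_1)-S(w_2)\big)\le\theta wS_r .$$
This is (4).

*Count.* Bisections occur at no more than $3\log_2H$ depths. At one depth the intervals have the form $[ih,(i+1)h]$ with integers $i\ge0$, and a bisected interval satisfies
$$S(ih)>(1+\theta i)\,S((i+1)h).$$
It has a breakpoint in $(ih,(i+1)h]$, so fewer than $P$ intervals are bisected at this depth.

Suppose that $\theta>0$. At most $\theta^{-1/2}+1$ of these intervals have $i<\theta^{-1/2}$, and at most one has $S((i+1)h)=0$. Across each remaining one, $S$ falls by a factor of at least $1+\sqrt\theta\ge2^{\sqrt\theta}$ while staying in $[1,H]$. There are at most $\theta^{-1/2}\log_2H$ of those. Summing over the depths gives the bound. ∎

**Proof of Lemma 2.** We use the central-cut ellipsoid method (Grötschel et al. 1988, Theorem 3.2.1 and its proof) in the following form. Given $R\ge1$ and $v\in(0,1)$, it makes a prescribed number $J=O(k\log(1/v)+k^2\log 2R)$ of queries in $\mathbb R^k$. It is deterministic, takes polynomial time, and its query coordinates have $O(J)$ bits. Let $C$ be a closed convex subset of the ball of radius $R$ about the origin. If each query $z$ is answered by a vector $c\ne0$ with $\langle c,z'-z\rangle\ge0$ for all $z'\in C$, then $\operatorname{vol}C\le v$.

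Take $k=2m$, $R=4mU$, and $v=\beta^{2m}/2$, where $\beta:=\zeta/(18mU^2)$. Answer a point outside $Z$ with a violated bound of $Z$. The points inside $Z$ are the queries $z^j$, and are answered with $g^j$. If some $g^j=0$, stop and set $\lambda_j=1$. Otherwise, at the end of the run, let
$$C:=\{z\in Z:\langle g^j,z-z^j\rangle\ge0\ \ \forall j\}.$$
All answers were valid for this set, so $\operatorname{vol}C\le v$. The sides of $Z$ have lengths in $[1,3U]$. In particular $\operatorname{vol}Z\ge1>v$, so there is at least one $z^j$.

Suppose that some $z^*\in Z$ had $\langle g^j,z^*-z^j\rangle>\zeta$ for all $j$. We have $|\langle g^j,z-z^*\rangle|\le18mU^2$ on $Z$, so $C$ would contain $z^*+\beta(Z-z^*)$. That set has volume at least $\beta^{2m}>v$, a contradiction. The minimax theorem now gives
$$\min_\lambda\max_{z\in Z}\sum_j\lambda_j\langle g^j,z-z^j\rangle=\max_{z\in Z}\min_j\langle g^j,z-z^j\rangle\le\zeta.$$
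Since $Z$ is a box, a minimizing $\lambda$ is found by a linear program of polynomial size. Finally, (5) depends on $\lambda$ only through $\sum_j\lambda_j(g^j,\langle g^j,z^j\rangle)\in\mathbb R^{2m+1}$. Carathéodory's reduction, carried out by Gaussian elimination, leaves at most $2m+2$ positive entries. ∎

## EC.2. Proofs for Results in Section 4.2

**Proof of Lemma 3.** The path $\rho^\pi(w)$ is a minimizer over the pool as it stands after round $j$. Let $r'\in\mathcal R^\pi$ be outside that pool. It enters later or never, so $\tilde S_{r'}\ge\kappa_{j+1}S_{r'}$.

Let $r$ be a path of the cover of round $j$ that satisfies (4) at the weight $\kappa_{j+1}w$. It is in the pool, and $\tilde S_r\le\kappa_jS_r$. Since $\kappa_{j+1}\le2$, we have $\kappa_j=\kappa_{j+1}-2\theta\le(1-\theta)\kappa_{j+1}$. Therefore
$$\tau(r)+w\tilde S_r\le\tau(r)+(1-\theta)\kappa_{j+1}wS_r\le\tau(r')+\kappa_{j+1}wS_{r'}\le\tau(r')+w\tilde S_{r'}.\qquad∎$$

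**Proof of Lemma 4.** Put $\tilde f^\pi(w,\tau):=\min_{r\in\mathcal R^\pi}\{\tau(r)+w\tilde S_r\}$, which is concave in $\tau$. Lemma 3, applied to $\bar\rho$ and to $\rho_j$, gives $e_j^\pi\ge0$ and
$$e_j^\pi(w)=(\bar\tau-\tau^j)\big(\rho_j^\pi(w)\big)+\tilde f^\pi(w,\tau^j)-\tilde f^\pi(w,\bar\tau).$$
By concavity,
$$\sum_j\lambda_je_j^\pi(w)\le\sum_j\lambda_j(\bar\tau-\tau^j)\big(\rho_j^\pi(w)\big).$$
The right side is bounded in $w$, so we may integrate without any moment assumption. This gives
$$E\le\sum_j\lambda_j\langle x^j,\bar\tau-\tau^j\rangle. \tag{9}$$

The answers in Step 1 satisfy $\|g^j\|_\infty\le3U$, so (5) holds. Replacing them by the exact vectors changes its left side by at most $2m\cdot3U\cdot\zeta/(6mU)=\zeta$. Hence, with $\bar y:=\sum_j\lambda_jy^j$, every $(\tau,y)\in Z$ satisfies
$$\begin{aligned}2\zeta&\ge\sum_j\lambda_j\big[\langle x^j-y^j,\tau-\tau^j\rangle+\langle\tau^j-t(y^j),y-y^j\rangle\big]\\&=\sum_j\lambda_j\langle x^j,\bar\tau-\tau^j\rangle+\langle\tau,\bar x-\bar y\rangle+\langle\bar\tau,y-\bar x\rangle+\sum_j\lambda_j\langle t(y^j),y^j-y\rangle.\end{aligned}$$
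By convexity of $B$, the last sum is at least
$$\sum_j\lambda_jB(y^j)-B(y)\ \ge\ B(\bar x)+\langle t(\bar x),\bar y-\bar x\rangle-B(y).$$
Choose $\tau=t(\bar x)$ and use (9). Then
$$2\zeta\ge E+\langle\bar\tau,y-\bar x\rangle+B(\bar x)-B(y)\qquad\forall\,y\in[-1,U+1]^{\mathcal A}. \tag{10}$$
The choice $y=\bar x$ gives $E\le2\zeta$.

Next obtain $y$ by moving coordinate $a$ of $\bar x$ by $\delta$, upward if $\bar\tau_a\ge t_a(\bar x_a)$ and downward otherwise. By (3),
$$B(y)-B(\bar x)\le t_a(\bar x_a)(y_a-\bar x_a)+\frac{\delta\eta}{16n}.$$
The last term equals $\zeta$. Since $E\ge0$, (10) yields $\delta|\bar\tau_a-t_a(\bar x_a)|\le3\zeta$, which is the second claim. ∎

## EC.3. Proofs for Results in Sections 4.3 and 4.4

**Proof of Theorem 1.** An OD pair has at most $2^m$ paths, so we may assume $P\le2^m$. If $\varepsilon<4^{-m}$, replace it by $0$. This strengthens (1) and leaves $\min\{\varepsilon^{-1/2},P\}$ unchanged. Thus $\varepsilon$ has $O(m)$ bits. Run Algorithm 2.

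*Equilibrium.* The mixture of the rules $\rho_j$ has arc flows $\bar x$. Step 3 reroutes only users with excess at least $\eta/2$. By Lemma 4 and Markov's inequality, their total demand is at most $4\zeta/\eta\le\delta$. So the arc flows $x$ of the output satisfy $|x_a-\bar x_a|\le\delta$. By (3) and Lemma 4, $|t_a(x_a)-\bar\tau_a|\le\eta/(4n)$. Hence $|T_r(x)-\bar\tau(r)|\le\eta/4$ for every path $r$.

Let $r=\hat\rho_j^\pi(w)$ and $r'\in\mathcal R^\pi$. By (6), Step 3, and Lemma 3 for $\bar\rho$,
$$\begin{aligned}T_r(x)+wS_r&\le\bar\tau(r)+w\tilde S_r+\tfrac14\eta\\&\le\bar\tau(r')+w\tilde S_{r'}+\tfrac34\eta\\&\le T_{r'}(x)+(1+\varepsilon)wS_{r'}+\eta.\end{aligned}$$

*Time.* Put $Q:=\min\{\varepsilon^{-1/2},P\}$. There are at most $J+1$ rounds, and $\theta^{-1/2}=\sqrt{2J+2}\,\varepsilon^{-1/2}$. By Lemma 2 the vectors $\tau^j$ have encoding length $\operatorname{poly}(\Lambda)$. By Lemma 1, their covers take time $Q\operatorname{poly}(\Lambda)$ in total, and the pool obeys the same bound.

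Duplicates and lower envelopes are found by sorting, in time nearly linear in the size of the pool. Each threshold is the intersection of two lines with coefficients of length $\operatorname{poly}(\Lambda)$. The flows $x^j$ are sums of terms $D^\pi[G^\pi(w_i)-G^\pi(w_{i-1})]$, with the values $0$ and $1$ at the two ends. So they need one oracle call per threshold. A rule has at most $2^m$ intervals per pair, and hence $O(m+\log(U/\zeta))$ digits per call suffice.

The answers $g^j$ therefore have length $\operatorname{poly}(\Lambda)$, and so do $\lambda$ and $\bar\tau$. The last round then obeys the same time bound. Step 3 merges sorted lists and adds at most one threshold per interval. The total time is $Q\operatorname{poly}(\Lambda)$. ∎

**Proof of Lemma 5.** The total weighted toll of an assignment $\sigma$ with fractions $q$ is
$$W(\sigma)=\sum_\pi D^\pi\sum_i(S_i-S_{i+1})\int w\,\sigma^\pi(\{1,\dots,i\}\mid w)\,dG^\pi(w).$$
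Each integral is the first moment of a subpopulation of mass $p_i^\pi$. It is smallest when that subpopulation has the lowest weights. Thus $W(\sigma)\ge\phi(q)$, with equality for the sorted assignment.

Let $\sigma$ be an $(\varepsilon,\eta)$-equilibrium with flows $x$, and let $q^*$ minimize $\Upsilon$, with flows $x^*$. Average (1) with $r$ drawn from $\sigma$ and $r'$ from the sorted assignment of $q^*$. This gives
$$\langle t(x),x\rangle+\phi(q)\le\langle t(x),x^*\rangle+(1+\varepsilon)\phi(q^*)+\eta D.$$
Convexity gives $B(x)-B(x^*)\le\langle t(x),x-x^*\rangle$. Hence
$$\Upsilon(q)\le\Upsilon^*+\varepsilon\phi(q^*)+\eta D\le(1+\varepsilon)\Upsilon^*+\eta D.\qquad∎$$

**Proof of Theorem 2.** Call a family $\hat{\mathcal R}=(\hat{\mathcal R}^\pi)_\pi$ of nonempty path sets *small* if $|\hat{\mathcal R}^\pi|\le(2m+3)P$ for all $\pi$. Let $v(\hat{\mathcal R})$ be the minimum of $\Upsilon$ over fractions supported on $\hat{\mathcal R}$.

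When $\varepsilon=0$, we have $\tilde S=S$. By Lemma 3, each rule returned by a round then uses at most $P$ paths per pair. The output uses only paths of $\bar\rho$ and of at most $2m+2$ rules $\rho_j$. So its paths form a small family, whatever $\eta$ is. By Lemma 5 this family satisfies
$$\Upsilon^*\le v(\hat{\mathcal R})\le\Upsilon^*+\eta D. \tag{11}$$
There are finitely many small families. Letting $\eta\downarrow0$ shows that $\Upsilon^*$ is the value of one of them.

For fractions supported on $\hat{\mathcal R}$, the terms of (2) for the other paths telescope away. Each remaining term has the form $c\int_0^{l(q)}g$. Here $c\ge0$, $l$ is linear, and $g$ is nondecreasing and piecewise linear, possibly with jumps. Write $l(q)$ as a sum of variables, one per piece of $g$, each between zero and the length of its piece. Charge each variable the integral of $g$ over the initial segment of that length in its piece. This charge is a convex quadratic. Filling the pieces from left to right is optimal because $g$ is nondecreasing.

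For a small family, the restricted problem is thus a convex quadratic program of encoding length $\operatorname{poly}(L,P)$. Such programs are solved exactly in polynomial time (Kozlov et al. 1980). In particular, there is a computable $b=\operatorname{poly}(L,P)$ such that the value of every small family is rational with denominator at most $2^b$.

Run Algorithm 2 with $\varepsilon=0$ and $\eta=2^{-2b-1}/U$. The oracles can be implemented in polynomial time, and $\delta$ is obtained from the largest slope of the $t_a$. So the run takes time $\operatorname{poly}(L,P)$. Distinct rationals with denominators at most $2^b$ differ by at least $2^{-2b}$. Hence (11) forces $v(\hat{\mathcal R})=\Upsilon^*$.

Solving the quadratic program for this family gives a minimizer $q$ of $\Upsilon$. The supports are bounded and the travel times are continuous. Theorem 1 of Aguirre et al. (2026) therefore supplies thresholds $w_i^\pi\in(G^\pi)^{-1}(p_i^\pi)$, with the quantile taken as a set, such that each used path $i$ is cheapest for all weights in $[w^\pi_{i-1},w^\pi_i]$. The sorted assignment gives path $i$ only to such weights, so it is an exact equilibrium. ∎

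## EC.4. Proofs for Results in Section 5

**Proof of Lemma 6.** Since $(N-1)h_k+h_k/4\le h_{k-1}/4$, downward induction gives
$$0\le w-\hat w_k\le h_k/4\qquad(0\le k\le K). \tag{12}$$
We prove the lemma by induction on $k$. The case $k=0$ is trivial. Let $k\ge1$, $\xi=(\xi',b,\xi'')$, and $\omega:=\omega_{k-1}$. Both $z$ and $z'$ lie in $[0,(2^K-2^{k-1})N]$, so the induction hypothesis applies to both. Let $a$ be the common value of $A_{k-1}(\omega,\cdot,w)$ on that range.

Let $\alpha$ be a $(k-1)$-word, let $\Delta:=\alpha-\omega$, and let $v\in\{z,z'\}$. All positions are at most $2^KN$ and all entries are at most $N$. Therefore
$$|Y(\alpha,v)-Y(\omega,v)|\le2^KN\sum_{i=1}^{k-1}h_i\sum_{p\le2^{i-1}}|\Delta_p|.$$
In this sum $Nh_k\le h_i/4$ and $i\ge\ell(p)$. Also $\sum_{i\ge\ell}h_i^2\le2h_\ell^2$. Hence
$$h_k|Y(\alpha,v)-Y(\omega,v)|\le2^{K-1}\|\alpha-\omega\|. \tag{13}$$
Entry $2^{i-1}$ of $\omega$ is $d_i$, so $Y(\omega,z')-Y(\omega,z)=(z'-z)\hat w_{k-1}$.

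Put $\mu:=\|\xi'-\omega\|+\|\xi''-\omega\|$ and $u:=w-\hat w_{k-1}$. From (7), (13), and the induction hypothesis,
$$A_k(\xi,z,w)\ge2Ma+\big(\tfrac M4-2^{K-1}\big)\mu-h_k(|\xi'|+b)u+\tfrac12h_k^2b^2.$$
For $\xi=\omega_k$ we have the equality
$$A_k(\omega_k,z,w)=2Ma-h_k(|\omega|+d_k)u+\tfrac12h_k^2d_k^2,$$
whose right side does not depend on $z$.

By (12), $0\le h_ku\le h_{k-1}^2$, so $h_ku\,(|\xi'|-|\omega|)\le\mu$. Also by (12), $u=h_k(d_k+\nu)$ with $0\le\nu\le\frac14$. Subtraction gives
$$A_k(\xi,z,w)-A_k(\omega_k,z,w)\ge\big(\tfrac M4-2^{K-1}-1\big)\mu+h_k^2(b-d_k)\Big(\frac{b-d_k}2-\nu\Big).$$
The coefficient of $\mu$ exceeds $\frac14$. The last term is at least $h_k^2|b-d_k|/4$, because $b-d_k$ is an integer. Since $\|\xi-\omega_k\|=\mu+h_k^2|b-d_k|$, the induction is complete. ∎

**Proof of Theorem 3.** *The network.* Take nodes $(p,z)$ with integers $0\le p<2^K$ and $0\le z\le pN$. Join $(p-1,z)$ to $(p,z+b)$ for each $b\in\{0,\dots,N-1\}$. The origin is $(0,0)$. Join the last layer to a new destination by arcs with zero time and toll. The origin-destination paths correspond bijectively to the $K$-words.

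Expand $A_K(\xi,0,w)$ by (7). For each $k$, an index $p$ belongs to at most one $k$-word of the expansion, and that word carries the multiplier $M^{K-k}$. In the second line of (7) for this word, the index $p$ accounts for the following terms:

- at most one term without $w$, either $\pm h_kh_i\xi_pz_{p-1}$ or $\frac12h_k^2\xi_p^2$;
- at most one term $-h_k\xi_pw$.

The first of these, and the coefficient of $w$ in the second, are at most $2^K$ in absolute value. Thus
$$A_K(\xi,0,w)=\sum_p\big[\alpha_p(z_{p-1},\xi_p)+w\beta_p(\xi_p)\big],\qquad|\alpha_p|,|\beta_p|\le2^K\sum_{k=1}^KM^{K-k}\le M^K.$$
Give the arc from $(p-1,z)$ to $(p,z+b)$ the constant time $M^K+\alpha_p(z,b)$ and the toll $M^K+\beta_p(b)$. Both lie in $[0,2M^K]$. The cost of path $\xi$ is $A_K(\xi,0,w)$ plus a term common to all paths. For $w\le1$ this cost is at most
$$\Gamma:=2^{K+2}M^K=2^{K^2+4K+2}.$$

*The number of paths.* The $N^K$ intervals $I_d$ are disjoint, because their left ends are distinct multiples of $h_K$. They lie in $[0,1]$ by (12). Different digit vectors $d$ give different words $\omega_K$. By Lemma 6, on $I_d$ every path other than the corresponding $\omega_K$ costs at least $h_K^2/4$ more than the shortest one.

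Travel times are constant, so $\Upsilon(q)$ is the average cost of the sorted assignment of $q$. By the first paragraph of the proof of Lemma 5, sorting never increases the average cost. So $\Upsilon^*$ is the average cost of a shortest path. If $q$ uses fewer than $N^K/2$ paths, then
$$\Upsilon(q)-\Upsilon^*>\frac{N^K}2\cdot\frac{h_K}4\cdot\frac{h_K^2}4=N^{-2K}2^{-6K-5}.$$
Set $\varepsilon:=N^{-2K}2^{-K^2-10K-8}$. The right side above equals $2\varepsilon\Gamma$, which is at least $\varepsilon\Upsilon^*+\varepsilon$. Hence every $q$ in the statement uses at least $N^K/2$ paths. By Lemma 5, so does every $(\varepsilon,\varepsilon)$-equilibrium.

*The parameters.* Choose a positive integer $c$ with $c/(2c+1)>\frac12-\gamma$. Let $N=2^{cK}$ and let $K\to\infty$. Then $\log n=\Theta(K)$ and $m\le n^2$, and all times and tolls are dyadic numbers of $O(K^2)$ bits. Moreover
$$\log_2(1/\varepsilon)=(2c+1)K^2+10K+8,\qquad\log_2(N^K/2)=cK^2-1.$$
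Thus $\varepsilon=n^{-\Theta(\log n)}$, and $N^K/2\ge\varepsilon^{-1/2+\gamma}$ for all large $K$. ∎
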